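# Non-normality Does Not Determine the Divergence Between Feedforward and Feedback Controllable Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal Components Analysis (PCA) and Feedback Controllability Components Analysis (FCCA) extract feedforward and feedback controllable subspaces from neural population dynamics. Kumar, Frank and Bouchard proposed that the non-normality of the dynamics determines how far these subspaces diverge. We show that this cannot hold as a general law. We work with weakly coupled linear networks that obey Dale's Law, are driven by isotropic noise, and are read out in a fixed small fraction of their dimensions. We first construct a network whose FCCA and PCA subspaces have mean principal angle arbitrarily close to 0°. For four disconnected copies of the same network, at the same readout fraction, the angle is arbitrarily close to 90°. Copying leaves the spectrum, pseudospectra, transient growth and non-normality per neuron unchanged. We then prove that distinguishing the two extremes of the angle is NP-hard. Finally, for $N$ neurons and small coupling strength $g$, PCA comes within $O(g^2N)$ of the optimal FCCA cost, and no polynomial-time method improves the order of this worst-case guarantee unless P = NP. The results hold for the data-driven FCCA objective with any fixed number of lags, and for two Riccati versions of it.

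## 1 Introduction

Optimal feedback control accounts for many features of movement [Todorov and Jordan, 2002], and the computations behind movement are carried by the joint dynamics of many neurons [Vyas et al., 2020]. It is therefore natural to ask which directions of population activity are best suited to control. For feedforward control the answer is classical: the principal components of a noise-driven linear system are the directions that are cheapest to reach [Moore, 1981]. For feedback control, Kumar et al. [2024] introduced FCCA, which builds on the invariants of Jonckheere and Silverman [1983] and minimizes a joint cost of filtering and regulation. In hippocampal and cortical recordings, they found that the two methods select very different subspaces.

Their explanation for this difference is non-normality, which is known to shape amplification and memory in neural circuits [Murphy and Miller, 2009, Ganguli et al., 2008]. They proved that for symmetric dynamics the PCA subspace is a critical point of a feedback cost. In simulated networks obeying Dale's Law, they observed that the mean angle between the two subspaces grows with the Henrici index $\|A^\top A-AA^\top\|_F$. This leaves open whether some index of non-normality predicts the angle in general.

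Existing results on readout design do not decide this question. Belabbas [2016] showed that, for stable dynamics, generic weights and small sensor gain, the optimal Kalman sensor is unique and can be found by a gradient flow. Hardness is known for selecting sparse sets of inputs [Olshevsky, 2014] and for optimizing a general quadratic function over subspaces [Lai et al., 2024]. FCCA, however, optimizes one specific function over all subspaces, and the question concerns where its optimum lies.

Here, we show that the angle can pass from one extreme to the other while non-normality stays fixed (Theorem 1), and that it is NP-hard to tell which extreme occurs (Theorem 2). We also determine, up to a constant factor, the worst-case accuracy with which the FCCA cost can be minimized in polynomial time at weak coupling, assuming P ≠ NP. PCA already attains it (Theorem 3). The examples are engineered networks with isotropic noise, and their readout dimension is proportional to the number of neurons.

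The proofs borrow several ideas. We generate couplings at second order in perturbation theory, as in superexchange [Anderson, 1959] and in hardness proofs for quantum Hamiltonians and electronic structure [Kempe et al., 2006, Schuch and Verstraete, 2009]. We use expanders to test commutation, as in the theory of quantum expanders [Ben-Aroya et al., 2010]. Encoding games by nearly orthogonal projections is standard in the study of nonlocal games [e.g., Mančinska et al., 2025], and the four-copy example uses the magic square of Mermin [1990] and Peres [1990]. Our contribution is to realize these structures inside the FCCA cost of a classical network, in a way that PCA does not detect.

## 2 Controllable subspaces of weakly coupled networks

We consider the stationary process

$$dx=Ax\,dt+dw,\qquad y=Cx,\qquad A=-aI+W,\qquad CC^\top=I_d .$$

Here $x\in\mathbb R^N$, $w$ is standard Brownian motion, and the leak rate $a>0$ is fixed. We write $\|\cdot\|$ for the operator norm and always have $\|W\|<a$. The covariance $\Pi$ solves $A\Pi+\Pi A^\top+I=0$.

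We call $A$ a **Dale network of strength $g$** if $\|W\|\le g$ and the nonzero off-diagonal entries in each column share a sign. We identify a readout with the rank-$d$ orthogonal projection $E=C^\top C$. The PCA readout $E_{\rm PCA}$ maximizes $\operatorname{Tr}(E\Pi)$, and $\bar\theta(E)$ denotes the mean of the $d$ principal angles between $E$ and $E_{\rm PCA}$.

### 2.1 Three Costs Measure Feedback Controllability

Fix a bin width $\tau>0$ and a number of lags $T\ge1$, and set

$$Q_T=\operatorname{Cov}\big(x(t)\mid y(t-\tau),\dots,y(t-T\tau)\big),$$
$$\tilde P_T=\operatorname{Cov}\big(\Pi^{-1}x(t)\mid y(t+\tau),\dots,y(t+T\tau)\big).$$

Let $Q,\tilde P,P$ be the positive definite solutions of

$$
\begin{aligned}
AQ+QA^\top+I-QEQ&=0,\\
A^\top\tilde P+\tilde PA+\Pi^{-2}-\tilde P\,\Pi E\Pi\,\tilde P&=0,\\
A^\top P+PA+I-PEP&=0 .
\end{aligned}
$$

We study the costs

$$F_{\rm data}=\operatorname{Tr}(Q_T\tilde P_T),\qquad F_{\rm ric}=\operatorname{Tr}(Q\tilde P),\qquad F_{\rm lqr}=\operatorname{Tr}(QP).\tag{1}$$

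In Kumar et al. [2024], the first is the objective that FCCA applies to data (their eq. 11), here evaluated with exact covariances. The second is the Riccati objective from which it is derived (their eqs. 5 and 9). The third is the cost analyzed in the proof of their Theorem 2. We do not treat the regulator of their eq. 6, which neither that algorithm nor that proof uses.

Throughout, $F(A,E)$ is any one of the costs in eq. 1, and constants may depend on that choice and on $a,\tau,T$.

### 2.2 FCCA Rewards Rotation Out of the Readout

At weak coupling, the three costs have a common expansion.

**Lemma 1.** *The value $F_0=F(-aI,E)$ depends only on $N$ and $d$. There are constants $\alpha,\beta>0$ and $\alpha_0\in\mathbb R$ such that the following hold.*

*(i) For small $\|W\|$,*

$$F=F_0+\alpha_0\operatorname{Tr}W-\alpha\operatorname{Tr}(EW)+O(N\|W\|^2),\qquad \Pi=\frac I{2a}+\frac{W+W^\top}{4a^2}+O(\|W\|^2).$$

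*(ii) Let $W=\varepsilon Y+\varepsilon^2X+O(\varepsilon^3)$, with $X$ symmetric and $Y$ antisymmetric. For small $\varepsilon$,*

$$F=F_0+\varepsilon^2\Big[\alpha_0\operatorname{Tr}X-\alpha\operatorname{Tr}(EX)-\beta\|EY(I-E)\|_F^2\Big]+O(N\varepsilon^3),$$
$$\Pi=\frac I{2a}+\frac{\varepsilon^2X}{2a^2}+O(\varepsilon^3).$$

*Matrix errors are in operator norm. The implied constants and smallness thresholds do not depend on $N$, $d$ or $E$. In (ii) they depend on bounds for $\|X\|$, $\|Y\|$ and the remainder in $W$.*

Both methods favor slow decay, through $\operatorname{Tr}(EX)$. FCCA also favors readouts that exchange activity with the unobserved directions, through $\|EY(I-E)\|_F^2$. We can therefore fix the PCA subspace with $X$ and write a different optimization problem into $Y$.

## 3 FCCA and PCA can align in a network and diverge in four copies of it

To cover approximate solutions as well, we call a readout **near-optimal** if its cost exceeds the minimum by at most $cg^2$ times the number of neurons. The constant $c>0$ is supplied by each theorem. Given $\eta\in(0,\pi/4)$, a pair $(A,d)$ with a unique PCA readout is

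- **aligned** if every near-optimal readout has $\bar\theta\le\eta$;
- **divergent** if every near-optimal readout has $\bar\theta\ge\pi/2-\eta$.

The matrix $A\otimes I_k$ describes $k$ disconnected copies of $A$ driven by independent noise.

**Theorem 1.** *Fix $\eta\in(0,\pi/4)$. For every sufficiently large integer $\nu$ there are $c,g_0>0$ with the following property. For each $0<g\le g_0$ there is a Dale network $A$ of strength $g$, with $N=\nu d$ neurons, such that $(A,d)$ is aligned and $(A\otimes I_4,4d)$ is divergent. One can take $A=-aI+\varepsilon Y+\varepsilon^2X$, where $\varepsilon$ is proportional to $g$ and $X,Y$ are fixed noncommuting matrices, diagonal and antisymmetric respectively.*

Proofs are given in the Appendix. The matrices $A$ and $A\otimes I_4$ have the same eigenvalue distribution, pseudospectra, numerical range and transient growth $\|e^{tA}\|$, which are the usual diagnostics of non-normality [Trefethen and Embree, 2005]. Every polynomial in the matrix and its transpose has the same norm and the same trace per neuron in the two cases. Any prediction of $\bar\theta$ from these quantities and the readout fraction must therefore err by at least $\pi/4-\eta$ on one of the two networks. The constant prediction $\pi/4$ never errs by more than $\pi/4$, so this bound is the strongest possible.

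The unnormalized Henrici index does no better. It equals $2\varepsilon^3\|XY-YX\|_F$ for one copy and twice that for four. As $\varepsilon$ varies, every sufficiently small positive value is attained both by an aligned network and by a divergent one.

The construction uses excitatory–inhibitory pairs that oscillate at well separated frequencies. The rotation reward places one readout direction in the plane of each pair, but leaves its orientation free. Reading the excitatory neuron or its inhibitory partner then acts as a binary variable, and shared interneurons couple these variables. PCA always selects the inhibitory partners, which have the smallest leak. We arrange that FCCA moves almost all readouts to the excitatory neurons when a system of constraints can be satisfied, and leaves them on the partners when it is far from satisfiable. With $k$ copies, a readout can mix corresponding neurons across copies, so each binary variable becomes a $k\times k$ projection. The magic square constraints have no binary solution, but they have a solution in $4\times4$ projections.

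## 4 The divergence is hard to predict, and PCA is an order-optimal approximation

Theorem 1 leaves room for a predictor that is sensitive to multiplicities. Unless P = NP, the next result excludes every predictor that can be computed efficiently.

**Theorem 2.** *Fix $\eta\in(0,\pi/4)$. For every sufficiently large integer $\nu$ there are $c,g_0>0$ such that the following problem is NP-hard for each fixed $0<g\le g_0$. Given a Dale network of strength $g$, with rational $W$ and $N=\nu d$, and promised that $(A,d)$ is aligned or divergent, decide which holds.*

Because this theorem covers near-optimal readouts, it also limits how well the cost can be minimized. Define the **excess cost** of a readout as $F(A,E)-\min_{E'}F(A,E')$, where $E'$ ranges over readouts of the same dimension.

**Theorem 3.** *There are $c,K,g_0>0$ such that, for each fixed $0<g\le g_0$:*

*(a) for all $N$ and $d$ and every $W$ with $\|W\|\le g$, a PCA readout has excess cost at most $Kg^2N$;*

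*(b) unless P = NP, no polynomial-time algorithm returns a readout of excess cost at most $cg^2N$ for every $d$ and every Dale network of strength $g$ with rational $W$.*

Thus, at weak coupling, PCA minimizes the feedback cost through first order in $g$, whether or not the dynamics are symmetric. Unless P = NP, no efficiently computable correction to PCA extends this through second order on all networks.

## 5 Discussion

We have shown that the divergence between FCCA and PCA depends on global combinatorial structure in the connectivity, which indices of non-normality do not capture. This is consistent with the theorem of Kumar et al. [2024] on symmetric dynamics, but it rules out extending that theorem to a general relation between non-normality and angle. It also shows that FCCA need not respect a decomposition into independent subpopulations, even when these are identical.

Our results are worst-case statements. They do not contradict the trend observed in random networks, and they do not bear on how well FCCA subspaces predict behavior. The constants $c$ and $g_0$ are small and we have not optimized them. The PCA eigengap in our examples is of order $g^2$. For $F_{\rm data}$, Appendix A.5 makes it as large as desired by allowing two noise amplitudes.

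Two questions remain. Our readout dimension is proportional to $N$, so the complexity of FCCA at a fixed dimension such as $d=2$ is not settled here. It would also be useful to identify random ensembles in which the angle concentrates around a function of non-normality. At weak coupling, Lemma 1 offers a quadratic problem over projections as a starting point.

## A Appendix

The argument has three stages. Section A.1 proves the expansion of the cost. Section A.2 uses it to build a network that simulates a given system of matrix-valued spins, with errors independent of the size and of the number of copies. Section A.3 builds a spin system in which almost all spins report whether a game can be won. Section A.4 combines these results. Auxiliary symbols are local to each section, and all projections are orthogonal.

### A.1 Proof of Lemma 1

**Uniform remainders.** We first show that $F$ extends holomorphically to complex $W$ in an operator-norm ball around $0$, with $|F|=O(N)$. The radius and the implied constant will not depend on $N$ or $E$. Transposes are not conjugated in this extension.

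The matrices $\Pi=\int_0^\infty e^{At}e^{A^\top t}dt$, $\Pi^{-1}$ and $e^{Aj\tau}\Pi$ for $j\le T$ are holomorphic in $W$. They differ from their values at $W=0$ by $O(\|W\|)$. The Gaussian conditioning formulas for $Q_T$ and $\tilde P_T$ involve only these matrices, $C$, and the inverse covariance of $T$ consecutive observations. At $W=0$ that covariance is $(2a)^{-1}[e^{-a\tau|i-j|}]_{i,j\le T}\otimes I_d$, whose inverse has a fixed norm. This proves the claim for $F_{\rm data}$.

Each Riccati equation has the form $A'Z+ZA'^\top+H-ZGZ=0$, with holomorphic coefficients that change by $O(\|W\|)$. At $W=0$, the coefficient $G_0\ge0$ and the solution $Z_0>0$ are fixed combinations of $E$ and $I-E$. The linearization there is

$$\Delta\mapsto-(aI+Z_0G_0)\Delta-\Delta(aI+G_0Z_0).$$

By the integral formula for Lyapunov equations, its inverse has norm at most $1/(2a)$. The contraction mapping theorem therefore gives a holomorphic solution $Z_0+O(\|W\|)$ on a ball of fixed radius. For small real $W$, this solution is real and symmetric by local uniqueness, and it is positive definite. It is thus the solution used in eq. 1.

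Cauchy's estimates now give the stated remainders for $F$, and show that changing $W$ by $O(\varepsilon^3)$ changes $F$ by $O(N\varepsilon^3)$. It remains to find the linear Taylor term, and the quadratic term in antisymmetric directions.

**The linear term.** This term is invariant under conjugation of $W$ by orthogonal matrices that commute with $E$. Hence it is a combination of $\operatorname{Tr}(EW)$ and $\operatorname{Tr}((I-E)W)$, and it vanishes for antisymmetric $W$.

When $W$ is a combination of $E$ and $I-E$, the system splits into independent scalar modes. Let $f_1(a)$ and $f_0(a)$ be the costs of an observed and an unobserved mode with decay rate $a$. Then $F_0=df_1+(N-d)f_0$, $\alpha_0=-f_0'$ and $\alpha=f_1'-f_0'$. Put $p=1/(2a)$ and $q=\sqrt{a^2+1}-a$, so that $0<q<\min(p,1)$ and $q'=-q/(a+q)$.

| Cost | $f_1$ | $f_0$ | $\alpha$ |
|---|---|---|---|
| $F_{\rm data}$ | $(1-e^{-2a\tau})^2$ | $1$ | $4\tau e^{-2a\tau}(1-e^{-2a\tau})$ |
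| $F_{\rm ric}$ | $(1-q^2)^2$ | $1$ | $4q^2(1-q^2)/(a+q)$ |
| $F_{\rm lqr}$ | $q^2$ | $p^2$ | $2p^2/a-2q^2/(a+q)$ |

In each case $\alpha>0$.

**The quadratic term for the Riccati costs.** Let $A=-aI+\varepsilon Y$. Then $\Pi=pI$, $P=Q(-\varepsilon)$ and $\tilde P=p^{-2}Q(-\varepsilon)$. Use blocks corresponding to the ranges of $E$ and $I-E$, and let $V$ be the upper right block of $Y$. Substitute $Q=Q^{(0)}+\varepsilon Q^{(1)}+\varepsilon^2Q^{(2)}+\cdots$ into

$$-2aQ+\varepsilon(YQ-QY)+I-QEQ=0 .$$

With $u=(p-q)/(2a+q)>0$, this gives

$$Q^{(0)}=\begin{pmatrix}qI&0\\0&pI\end{pmatrix},\qquad Q^{(1)}=u\begin{pmatrix}0&V\\V^\top&0\end{pmatrix},$$
$$Q^{(2)}_{11}=\frac{u}{a+q}VV^\top,\qquad Q^{(2)}_{22}=-p(2u+u^2)V^\top V .$$

The coefficient of $\varepsilon^2$ in $\operatorname{Tr}\big(Q(\varepsilon)Q(-\varepsilon)\big)$ is $2\operatorname{Tr}(Q^{(0)}Q^{(2)})-\operatorname{Tr}\big((Q^{(1)})^2\big)=-\beta\|V\|_F^2$, where

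$$\beta=2u\Big(2p^2-\frac q{a+q}\Big)+2(1+p^2)u^2 .$$

This is positive because $q/(a+q)<p/a=2p^2$. For $F_{\rm ric}$, the constant is multiplied by $p^{-2}$.

**The quadratic term for the data cost.** For the same $A$, put $r=e^{-2a\tau}$, $h=\varepsilon\tau$ and $K_t=Q_t/p$. Time reversal replaces $Y$ by $-Y$, so $F_{\rm data}=\operatorname{Tr}\big(K_T(h)K_T(-h)\big)$. Sequential conditioning gives $K_0=I$ and

$$K_{t+1}=(1-r)I+r\,e^{hY}\mathcal S(K_t)e^{-hY},\qquad \mathcal S(K)=0\oplus(K_{22}-K_{21}K_{11}^{-1}K_{12}).$$

Suppose that $\mathcal S(K_t)=0\oplus(I-s_th^2V^\top V)+O(h^3)$, as holds with $s_0=0$. Then

$$K_{t+1}=\begin{pmatrix}(1-r)I+rh^2VV^\top&rhV+O(h^2)\\ rhV^\top+O(h^2)&I-r(1+s_t)h^2V^\top V\end{pmatrix}+O(h^3).$$

The supposition therefore holds at $t+1$, with $s_{t+1}=r(1+s_t)+r^2/(1-r)>0$. The coefficient of $h^2\|V\|_F^2$ in $F_{\rm data}$ is $2r(1-r)-2r(1+s_{T-1})-2r^2$. Thus

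$$\beta=\tau^2(4r^2+2rs_{T-1})>0 .$$

**The covariance.** Subtracting $I/(2a)$ in the Lyapunov equation gives

$$\Pi-\frac I{2a}=\frac1{2a}\int_0^\infty e^{At}(W+W^\top)e^{A^\top t}dt=\frac{W+W^\top}{4a^2}+O\big(\|W\|\,\|W+W^\top\|\big).$$

Both expansions of $\Pi$ follow. $\square$

### A.2 Dale networks simulate systems of matrix-valued spins

A **spin system** with $n$ spins consists of real numbers $h_1,\dots,h_n$ and $m\times m$ matrices $G_{ij}=G_{ji}^\top$ for $i\ne j$. Each $G_{ij}$ is entrywise nonnegative and has at most one nonzero entry in each row and column.

For $k\ge1$, we let these matrices act on $\mathbb R^m\otimes\mathbb R^k$ and suppress the factor $I_k$. For matrices of any size we write $\operatorname{tr}=\operatorname{Tr}/(mk)$ and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. The corresponding Frobenius and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_1$.

A **configuration** is a tuple $Z=(Z_1,\dots,Z_n)$ of real symmetric matrices on $\mathbb R^m\otimes\mathbb R^k$ with $0\le Z_i\le I$. Its energy and occupation are

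$$\mathcal H(Z)=\sum_{i<j}\operatorname{tr}(Z_iG_{ij}Z_jG_{ij}^\top)+\sum_ih_i\operatorname{tr}Z_i,\qquad \operatorname{occ}(Z)=\frac1n\sum_i\operatorname{tr}Z_i .$$

Let $\mathcal H_k^*$ be the minimum energy.

**Lemma 2.** *Fix $n\ge1$, an integer $\nu\ge n+2$, a number $\xi>0$ and a finite set of reals. There are $c,g_0>0$ such that the following holds for $0<g\le g_0$. For every system of $n$ spins with entries in that set, there is a Dale network $A$ of strength $g$, with $d=nm$ and $N=\nu d$, and a rank-$d$ coordinate projection $E_{\rm inh}$ such that:*

*(a) the PCA readout is unique and $\|E_{\rm PCA}-E_{\rm inh}\|\le\xi$;*

*(b) for every $k$ and every near-optimal readout $E$ of $(A\otimes I_k,kd)$, some configuration $Z$ satisfies*

$$\mathcal H(Z)\le\mathcal H_k^*+\xi,\qquad \Big|\frac{\operatorname{Tr}(EE_{\rm inh})}{kd}-\big(1-\operatorname{occ}(Z)\big)\Big|\le\xi .$$

*For fixed $g$, such a network with rational $W$ can be constructed in polynomial time.*

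*Proof.* We choose, in this order, a large integer $\lambda$, a small $\delta$, a large $\Lambda$ and a small $\varepsilon$. An implied constant may depend on the fixed data and on parameters chosen earlier. No constant depends on $m$, $k$ or the particular spin system.

**Step 1: the oscillators.** For each spin, take $m$ excitatory neurons and $m$ inhibitory partners. We call these $2d$ neurons the *core*. With the excitatory coordinate first, set

$$J=\begin{pmatrix}0&-I\\I&0\end{pmatrix},\qquad \omega_i=\lambda^i,\qquad Y_0=\bigoplus_{i=1}^n\omega_iJ .$$

Each $(i,j)$ block of a core matrix $R$ splits orthogonally as $R_{ij}^++R_{ij}^-$, where $R^\pm_{ij}=\frac12(R_{ij}\mp JR_{ij}J)$. The first part commutes with $J$ and the second anticommutes with it. Define a self-adjoint map $\mathcal M$ by

$$(\mathcal MR)_{ij}=(\omega_i+\omega_j)R_{ij}^++|\omega_i-\omega_j|R_{ij}^- .$$

The following facts are immediate from the definition.

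- $\|RY_0+Y_0R\|_2=\|\mathcal MR\|_2$, and $\mathcal M$ commutes with transposition.
- The kernel $\mathcal K$ of $\mathcal M$ consists of the block-diagonal matrices whose blocks anticommute with $J$. On $\mathcal K^\perp$ we have $\mathcal M\ge1$.
- For $D\in\mathcal K$, the maps $R\mapsto DRD$ and $R\mapsto D^2R$ commute with $\mathcal M$.

Let $\Gamma$ be the symmetric core matrix with zero diagonal blocks and

$$\Gamma_{ij}=\tfrac12\operatorname{diag}(1,-\omega_i/\omega_j)\otimes G_{ij}\qquad(i<j).$$

Since $\operatorname{diag}(1,-t)=\frac{1-t}2I+\frac{1+t}2\operatorname{diag}(1,-1)$, the matrix $S=\mathcal M\Gamma$ has blocks

$$S_{ij}=\frac{\omega_j^2-\omega_i^2}{2\omega_j}\operatorname{diag}(1,0)\otimes G_{ij}\qquad(i<j).$$

Also define the diagonal matrix

$$H=\bigoplus_i\operatorname{diag}(1,0)\otimes\Big(\tfrac12h_iI+\tfrac14\sum_{j\ne i}G_{ij}G_{ij}^\top\Big).$$

**Step 2: the interneurons.** Add a group of $m$ inhibitory interneurons for each spin $i$ and for each pair $i<j$. Their couplings to the core form a nonnegative matrix $L$, supported on excitatory rows:

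- the block column of group $i$ has $I$ at spin $i$;
- the block column of group $(i,j)$ has $I$ at spin $i$ and $\delta\frac{\omega_j^2-\omega_i^2}{4\omega_j}G_{ij}^\top$ at spin $j$.

Add unconnected interneurons until $N=\nu d$. The off-diagonal part of $LL^\top$ is $\delta S/2$. Its diagonal entries are at least $1$ on excitatory neurons and are $0$ on their partners. Hence

$$X_0=\tfrac\delta2S-\tfrac{\delta^2}4H-LL^\top\tag{2}$$

is diagonal. It vanishes on the partners and, for small $\delta$, is at most $-\frac12$ on the excitatory neurons. Define

$$Y=\begin{pmatrix}Y_0&-L\\L^\top&0\end{pmatrix},\qquad X=\frac\beta\alpha\begin{pmatrix}X_0&0\\0&-\Lambda I\end{pmatrix},\qquad A=-aI+\varepsilon Y+\varepsilon^2X .$$

This network obeys Dale's Law. It has strength $g$ when $\varepsilon$ is a small fixed multiple of $g$. The matrices $X$ and $Y$ do not commute, since $X$ differs between an excitatory neuron and its partner.

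The entries of $W$ come from a fixed finite set, and each row and column has boundedly many nonzero entries. Replacing these entries by fixed nearby rationals of the same sign changes $W$ by $O(\varepsilon^3)$, which Lemma 1 permits. This gives the polynomial-time construction.

Let $E_{\rm inh}$ project onto the $d$ inhibitory partners. They span the top eigenspace of $X$, with a gap of at least $\beta/(2\alpha)$. By Lemma 1(ii), $2a^2\varepsilon^{-2}\big(\Pi-I/(2a)\big)=X+O(\varepsilon)$. An $O(\varepsilon)$ perturbation of a symmetric matrix moves a spectral projection with a fixed gap by $O(\varepsilon)$ [Davis and Kahan, 1970]. This proves (a).

**Step 3: near-optimal readouts lie close to the core.** Extend core matrices by zero, and let $\mu$ be the trace $\operatorname{tr}$ of the interneuron block of $E$. Lemma 1(ii) gives

$$\frac{F(A\otimes I_k,E)}{mk}=\text{const}-\beta\varepsilon^2\Psi(E)+O(\varepsilon^3),$$
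$$\Psi(E)=\operatorname{tr}(EX_0)-\Lambda\mu+\|EY(I-E)\|_2^2 .$$

Take $c$ and $g_0$ small enough that every near-optimal $E$ maximizes $\Psi$ to within $\delta^3$.

Given such an $E$, choose a $kd$-dimensional subspace of the core that contains the projection of the range of $E$ onto the core. Let $E'$ project onto it. Then $\operatorname{tr}(EE')=n-\mu$, so $\|E-E'\|_2^2=2\mu$. The first and third terms of $\Psi$ are Lipschitz in $\|\cdot\|_2$, so for a constant $K_1$ independent of $\Lambda$,

$$\Psi(E)\le\Psi(E')+K_1\sqrt\mu-\Lambda\mu .$$

It follows that $\Lambda\mu-K_1\sqrt\mu\le\delta^3$ and $\Psi(E')\ge\Psi(E)-K_1^2/(4\Lambda)$. For large $\Lambda$, we obtain $\|E-E'\|_2\le\delta$, and $E'$ maximizes $\Psi$ to within $2\delta^3$.

Readouts in the core correspond to symmetric core matrices $R=2E'-I$ with $R^2=I$ and trace zero. For such readouts, the interneurons contribute $\operatorname{tr}(E'LL^\top)$ to the third term of $\Psi$. Moreover,

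$$\|RY_0+Y_0R\|_2^2=4\|Y_0\|_2^2-8\|E'Y_0(I-E')\|_2^2 .$$

Together with eq. 2, this shows that $-8\Psi(E')$ equals a constant plus

$$\psi(R)=\|\mathcal MR\|_2^2-2\delta\langle\mathcal MR,\Gamma\rangle+\delta^2\langle R,H\rangle .\tag{3}$$

Our $R$ therefore minimizes $\psi$ to within $16\delta^3$.

**Step 4: the effective energy.** For a symmetric $D\in\mathcal K$ with $\|D\|\le1$, define

$$\Gamma_D=\tfrac12D(D\Gamma-\Gamma D),\qquad \varphi(D)=\langle D,H\rangle+\tfrac12\operatorname{tr}(D\Gamma D\Gamma)-\tfrac12\|\Gamma\|_2^2 .$$

We have $\|\Gamma_D\|_2^2\le\frac14\|D\Gamma-\Gamma D\|_2^2=\frac12\operatorname{tr}(D^2\Gamma^2)-\frac12\operatorname{tr}(D\Gamma D\Gamma)$. Hence

$$\langle D,H\rangle-\|\Gamma_D\|_2^2\ge\varphi(D),\quad\text{with equality if }D^2=I.\tag{4}$$

Write the excitatory diagonal block of $D_{ii}$ as $2Z_i-I$. Then $Z$ is a configuration, and the inhibitory diagonal block is $I-2Z_i$. Since $\omega_i/\omega_j\le1/\lambda$ for $i<j$,

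$$\tfrac12\operatorname{tr}(D\Gamma D\Gamma)=\tfrac14\sum_{i<j}\operatorname{tr}\big((2Z_i-I)G_{ij}(2Z_j-I)G_{ij}^\top\big)+O(1/\lambda).$$

The terms of this sum that are linear in $Z$ cancel against the terms $G_{ij}G_{ij}^\top$ in $H$. Thus, for a bounded $c_0$ independent of $D$,

$$\varphi(D)=c_0+\mathcal H(Z)+O(1/\lambda).\tag{5}$$

**Step 5: an upper bound on $\min\psi$.** The energy is affine in each spin, so it has a minimizer $Z^*$ consisting of projections. Put $D=\bigoplus_i\operatorname{diag}(1,-1)\otimes(2Z_i^*-I)$. Then $D\in\mathcal K$, $D^2=I$ and $\operatorname{tr}D=0$.

The matrix $\Gamma_D=\frac12(\Gamma-D\Gamma D)$ has zero diagonal blocks and satisfies $\langle\Gamma_D,\Gamma\rangle=\|\Gamma_D\|_2^2$. Let $\Xi\in\mathcal K^\perp$ solve $\mathcal M\Xi=\Gamma_D$. It is symmetric, has bounded norm and anticommutes with $D$, so $D\Xi$ is antisymmetric. Therefore

$$R^*=e^{-\delta D\Xi/2}\,D\,e^{\delta D\Xi/2}=D+\delta\Xi+O(\delta^2)$$

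corresponds to a readout in the core. Substituting it in eq. 3 and using eqs. 4 and 5 gives

$$\min\psi\le\delta^2\big(c_0+\mathcal H_k^*+O(1/\lambda)\big)+O(\delta^3).\tag{6}$$

**Step 6: a matching lower bound.** Return to the matrix $R$ from Step 3, and write $R=D+\Delta$ with $D\in\mathcal K$ and $\Delta\perp\mathcal K$. The blocks of $D$ are $\frac12(R_{ii}+JR_{ii}J)$, so $D$ is symmetric and $\|D\|\le1$. By eq. 6, $\psi(R)\le O(\delta^2)$. Equation 3 then forces $\|\Delta\|_2\le\|\mathcal M\Delta\|_2=O(\delta)$.

Orthogonality and $R^2=I$ give

$$\|I-D^2\|_1=\|\Delta\|_2^2,\qquad \|D\Delta+\Delta D\|_1=\|I-D^2-\Delta^2\|_1\le2\|\Delta\|_2^2 .$$

The commutation properties of $\mathcal M$ give $\mathcal M\Gamma_D=\frac12(D^2S-DSD)$, and so

$$\langle\mathcal M\Delta,\Gamma-\Gamma_D\rangle=\Big\langle(I-D^2)\Delta+\tfrac12D(D\Delta+\Delta D),\,S\Big\rangle .$$

Since $\|\Delta\|\le2$, the right side has absolute value at most $3\|S\|\,\|\Delta\|_2^2=O(\delta^2)$. We may thus replace $\Gamma$ by $\Gamma_D$ in eq. 3 at a cost of $O(\delta^3)$. The same holds for replacing $\langle R,H\rangle$ by $\langle D,H\rangle$. Completing the square and applying eqs. 4 and 5,

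$$\psi(R)\ge\delta^2\big(\langle D,H\rangle-\|\Gamma_D\|_2^2\big)-O(\delta^3)\ge\delta^2\big(c_0+\mathcal H(Z)-O(1/\lambda)\big)-O(\delta^3),$$

where $Z$ is the configuration associated with $D$.

Comparison with eq. 6 gives $\mathcal H(Z)\le\mathcal H_k^*+O(1/\lambda)+O(\delta)$. Finally, $E$ is within $O(\delta)$ of the core matrix $\frac12(I+D)$ in $\|\cdot\|_2$, so

$$\operatorname{tr}(EE_{\rm inh})=\sum_i(1-\operatorname{tr}Z_i)+O(\delta).$$

Taking $\lambda$ large and then $\delta$ small proves (b). $\square$

### A.3 The occupation of a spin system reports whether a game can be won

A **game** with $\ell$ answers is a list of question pairs $(x_e,y_e)$, $e=0,\dots,M-1$, each with a set of losing answer pairs in $\{1,\dots,\ell\}^2$. A **strategy of dimension $k$** consists of real positive semidefinite $k\times k$ matrices $u_{x,j}$ and $v_{y,j}$ with $\sum_ju_{x,j}=\sum_jv_{y,j}=I$. Its **loss** is

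$$\frac1M\sum_e\ \sum_{(j,j')\text{ losing at }e}\frac1k\operatorname{Tr}(u_{x_e,j}\,v_{y_e,j'}).$$

A strategy is **perfect** if it consists of projections and has loss zero. Strategies of dimension one are randomized assignments of answers to questions.

Lemma 2 requires the number of spins to stay fixed as the game grows. We achieve this by storing the matrices for all questions in one spin and testing its block structure. The test uses the following consequence of Selberg's theorem.

**Proposition 1** ([Lubotzky, 1994, Section 4.4]). *Let $\gamma_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\gamma_2=\gamma_1^\top$. There is an absolute constant $K_2$ such that, for every prime $p$ and every orthogonal representation of $SL_2(\mathbb F_p)$, each vector $v$ is within $K_2\max_j\|\gamma_jv-v\|$ of its average over the group.*

Fix a prime $p\ge2M$, put $m=(p+1)M$, and identify $\mathbb R^m$ with $\mathbb R^{p+1}\otimes\mathbb R^M$. Given a partition of $\{0,\dots,M-1\}$, call a matrix **consistent** if it has the form $I_{p+1}\otimes\bigoplus_eu_e$, where the $k\times k$ matrices $0\le u_e\le I$ are constant on each class.

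**Lemma 3.** *For any partition one can construct, in polynomial time, $m\times m$ matrices $G^{(1)},\dots,G^{(4)}$ with the following properties. Each is a permutation matrix or a diagonal projection, and commutes with all consistent matrices. For every $k$, each $0\le U\le I$ is within $O(\kappa)$ of a consistent matrix in $\|\cdot\|_2$, where*

$$\kappa=p^{-1/2}+\sum_{i=1}^4\|G^{(i)}U-UG^{(i)}\|_2$$

*and the implied constant is absolute.*

*Proof.* Label the points of the projective line over $\mathbb F_p$ by $\sigma=0,\dots,p$. Let $G^{(1)}$ and $G^{(2)}$ act on this index by $\gamma_1$ and $\gamma_2$. Let $G^{(3)}$ be diagonal, with entry at $(\sigma,e)$ equal to the inner product modulo 2 of the binary expansions of $\sigma$ and $e$. Let $G^{(4)}$ map $(\sigma,e)$ to $(\sigma,\chi^\sigma(e))$, where $\chi$ is a permutation whose cycles are the classes. All four commute with consistent matrices.

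Apply Proposition 1 to the conjugation action. It shows that $U$ is within $O(\kappa)$ of its group average. The action on the projective line is 2-transitive, so this average has the form $(I-\Omega)\otimes U'+\Omega\otimes U''$. Here $\Omega$ projects onto the constant vectors and $0\le U',U''\le I$. As $\Omega$ has rank one, $\|U-I\otimes U'\|_2=O(\kappa)$.

For $e\ne e'$, the entries of $G^{(3)}$ at $(\sigma,e)$ and $(\sigma,e')$ differ for half of the values of $\sigma$ in each period of length $2^{\lceil\log_2M\rceil}\le p$. They therefore differ for at least a quarter of all $\sigma$. So the off-diagonal blocks $U'_{ee'}$ have total norm at most twice that of the commutator of $G^{(3)}$ with $I\otimes U'$, which is $O(\kappa)$. Delete them, leaving $I\otimes\bigoplus_eu_e$.

For uniform $\sigma$, the point $\chi^\sigma(e)$ takes each value in its class with at least half the uniform probability. Hence the squared norm of the commutator of $G^{(4)}$ with $I\otimes\bigoplus_eu_e$ is at least $\frac1{Mk}\sum_e\|u_e-\bar u_e\|_F^2$, where $\bar u_e$ is the class average. Replacing $u_e$ by $\bar u_e$ costs a further $O(\kappa)$ and gives a consistent matrix. $\square$

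**Lemma 4.** *Fix $\ell$ and $s,\eta'\in(0,1)$. There are $n$, $\xi\in(0,1)$, a finite set of reals, and a polynomial-time map from games with $\ell$ answers to systems of $n$ spins with entries in that set, with the following property. For every $k$, every configuration of projections with $\mathcal H(Z)\le\mathcal H_k^*+\xi$ satisfies:*

*(a) $\operatorname{occ}(Z)\ge1-\eta'$, if the game has a perfect strategy of dimension $k$;*

*(b) $\operatorname{occ}(Z)\le\eta'$, if every strategy of dimension at most $k$ has loss at least $s$.*

*Proof.* Let $\zeta\in(0,1)$ be a small constant, set $\xi=\zeta^2$, and take the least prime $p\ge\max(2M,1/\zeta)$. Implied constants in this proof depend only on $\ell$.

**Construction.** There are $2\ell+1$ *main* spins. The spins $U_1,\dots,U_\ell$ are assigned the partition by the value of $x_e$, and $V_1,\dots,V_\ell$ the partition by the value of $y_e$. A switch $Z_0$ is assigned the partition with a single class. There are also $f$ *follower* spins $Z_1,\dots,Z_f$.

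For each main spin $U$ and each of the four matrices $G$ that Lemma 3 gives for its partition, introduce three new spins $Z',Z'',Z'''$ and the test term

$$\|U+Z'-I\|_2^2+\|Z'+Z''-I\|_2^2+\|Z''+Z'''-I\|_2^2+\|UGZ'''\|_2^2 .\tag{7}$$

Let $\Theta_{jj'}$ project onto the coordinates $(\sigma,e)$ for which $(j,j')$ loses at $e$. Let $\mathcal P$ be the sum of all test terms and

$$\Big\|Z_0+\sum_jU_j-I\Big\|_2^2+\Big\|Z_0+\sum_jV_j-I\Big\|_2^2+\sum_{j,j'}\|U_j\Theta_{jj'}V_{j'}\|_2^2+\sum_{i=1}^f\|Z_0+Z_i-I\|_2^2 .\tag{8}$$

For any family of projections,

$$\Big\|\sum_iZ_i-I\Big\|_2^2=1-\sum_i\operatorname{tr}Z_i+2\sum_{i<j}\operatorname{tr}(Z_iZ_j),\qquad \|Z_iGZ_j\|_2^2=\operatorname{tr}(Z_iGZ_jG^\top).$$

Each pair of spins occurs together in at most one term. Hence, on projections and up to an additive constant, $\mathcal P+\zeta\operatorname{tr}Z_0$ is the energy of a spin system whose coupling entries lie in $\{0,1,\sqrt2\}$. Its fields $h_i$ do not depend on the game. It has $n=13(2\ell+1)+f$ spins, and we choose $f$ so that $f/n\ge1-\eta'/2$.

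If $U$ is a consistent projection, then eq. 7 vanishes at $Z'=Z'''=I-U$ and $Z''=U$. Setting $Z_0=I$, and all other main spins and all followers to zero, therefore achieves $\mathcal P+\zeta\operatorname{tr}Z_0=\zeta$. Every configuration in the lemma thus has $\mathcal P\le2\zeta$, and the follower terms give

$$\big|\operatorname{occ}(Z)-(1-\operatorname{tr}Z_0)\big|\le\eta'/2+\sqrt{2\zeta}.\tag{9}$$

**Case (a).** Given a perfect strategy, take $U_j=I\otimes\bigoplus_eu_{x_e,j}$ and $V_j=I\otimes\bigoplus_ev_{y_e,j}$. Set $Z_0=0$ and all followers to $I$. This achieves $\mathcal P+\zeta\operatorname{tr}Z_0=0$. Every configuration in the lemma then has $\operatorname{tr}Z_0\le\zeta$, and eq. 9 proves (a) for small $\zeta$.

**Case (b).** In eq. 7, the first three terms give $\|Z'''-(I-U)\|_2=O(\zeta^{1/2})$. The fourth then gives $\|UG(I-U)\|_2=O(\zeta^{1/2})$. Since $GG^\top=G^\top G$, we have $\|GU-UG\|_2^2=2\|UG(I-U)\|_2^2$. By Lemma 3, the main spins are within $O(\zeta^{1/2})$ of consistent matrices

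$$I\otimes\bigoplus_eu_{x_e,j},\qquad I\otimes\bigoplus_ev_{y_e,j},\qquad I_m\otimes z .$$

For $k\times k$ matrices, write $\operatorname{tr}_k=\operatorname{Tr}/k$ and let $|\cdot|_2$ be the corresponding Frobenius norm. Let $\mathbb E$ denote the average over $e$.

Since $Z_0$ is a projection, $|z-z^2|_2=O(\zeta^{1/2})$. Let $\rho$ be the spectral projection of $z$ onto its eigenvalues below $\frac12$. Then $|I-z-\rho|_2\le2|z-z^2|_2$, so

$$1-\operatorname{tr}Z_0=\operatorname{tr}_k\rho+O(\zeta^{1/2}).\tag{10}$$

The first term of eq. 8 gives $\mathbb E|\sum_ju_{x_e,j}-\rho|_2^2=O(\zeta)$. Using $u_{x,j}^2\le u_{x,j}\le\sum_iu_{x,i}$, we obtain

$$\mathbb E\,|(I-\rho)u_{x_e,j}|_2^2\le\mathbb E\operatorname{tr}_k\Big((I-\rho)\Big(\sum_iu_{x_e,i}-\rho\Big)\Big)=O(\zeta^{1/2}).$$

Replacing $u_{x,j}$ by $\rho u_{x,j}\rho$ therefore changes it by $O(\zeta^{1/4})$ in root mean square.

Suppose $\rho\ne0$, and work on its range. Put $t_x=\sum_j\rho u_{x,j}\rho$ and $w_x=\max(t_x,1)^{-1/2}$. Define $\hat u_{x,j}=w_x\rho u_{x,j}\rho\,w_x$, and add $(1-t_x)_+$ to $\hat u_{x,1}$. These matrices are positive semidefinite and sum to the identity on the range of $\rho$. They differ from $\rho u_{x,j}\rho$ by $O(|t_x-\rho|_2)$, which is $O(\zeta^{1/2})$ in root mean square. Define $\hat v_{y,j}$ in the same way.

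We have obtained a strategy of dimension $\operatorname{rank}\rho\le k$. Its loss is at least $s$, so

$$s\operatorname{tr}_k\rho\le\mathbb E\sum_{(j,j')\text{ losing at }e}\operatorname{tr}_k(\hat u_{x_e,j}\hat v_{y_e,j'})=\sum_{j,j'}\|U_j\Theta_{jj'}V_{j'}\|_2^2+O(\zeta^{1/4})=O(\zeta^{1/4}).$$

The resulting bound on $\operatorname{tr}_k\rho$ also holds when $\rho=0$. Equations 9 and 10 now prove (b) for small $\zeta$. $\square$

### A.4 Proofs of Theorems 1–3

**From games to angles.** Fix $\ell$, $s$ and $\eta$, and put $\eta'=(\eta/\pi)^2$. Apply Lemma 4 to a game, obtaining a spin system and a constant $\xi$. Then apply Lemma 2 with accuracy $\xi\eta'$, obtaining a network $A$.

Let $E$ be a near-optimal readout of $(A\otimes I_k,kd)$, and let $Z$ be the configuration given by Lemma 2(b). Independently for each $i$, replace $Z_i$ by its spectral projection onto the eigenvalues above a uniform random threshold in $[0,1]$. This preserves the energy and the occupation in expectation. By Markov's inequality, the resulting projections have energy at most $\mathcal H_k^*+\xi$ with probability at least $1-\eta'$. Hence $\operatorname{occ}(Z)\ge1-2\eta'$ in case (a) of Lemma 4, and $\operatorname{occ}(Z)\le2\eta'$ in case (b).

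The PCA readout of the copies is unique and equals $E_{\rm PCA}\otimes I_k$. Consider the overlap

$$o=\frac{\operatorname{Tr}\big(E(E_{\rm PCA}\otimes I_k)\big)}{kd}=\frac1{kd}\sum_j\cos^2\theta_j ,$$

where the $\theta_j$ are the principal angles. By Lemma 2, $o\le4\eta'$ in case (a) and $o\ge1-4\eta'$ in case (b). The inequality $\theta\le\frac\pi2\sin\theta$ and Cauchy–Schwarz give $\bar\theta\le\frac\pi2\sqrt{1-o}$ and $\frac\pi2-\bar\theta\le\frac\pi2\sqrt o$. We have proved the following for every $k$.

> (∗) If the game has a perfect strategy of dimension $k$, then $(A\otimes I_k,kd)$ is divergent. If all strategies of dimension at most $k$ have loss at least $s$, then it is aligned.

**Proof of Theorem 1.** In the magic square game, the nine question pairs consist of a row and a column of a $3\times3$ array. An answer to a row is one of the four sign triples with product $+1$. An answer to a column is one of the four sign triples with product $+1$, $+1$ or $-1$ for the first, second or third column respectively. A pair of answers loses if it disagrees on the common cell.

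No array of signs satisfies all six product conditions. Every strategy of dimension one therefore has loss at least $1/9$.

Let $\mathsf x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\mathsf z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, and consider the array

$$\begin{matrix}\mathsf x\otimes I&I\otimes\mathsf x&\mathsf x\otimes\mathsf x\\ I\otimes\mathsf z&\mathsf z\otimes I&\mathsf z\otimes\mathsf z\\ \mathsf x\otimes\mathsf z&\mathsf z\otimes\mathsf x&\mathsf{xz}\otimes\mathsf{zx}.\end{matrix}$$

Its entries are real symmetric involutions. They commute within each row and column and satisfy all six product conditions. Use the joint spectral projections of the rows and columns as a strategy. For a losing pair, the two projections lie in opposite eigenspaces of the common entry, so their product is zero. This is a perfect strategy of dimension four.

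Apply (∗) with $\ell=4$ and $s=1/9$, for $k=1$ and for $k=4$. The network of Lemma 2, taken without rational rounding, has the stated form. $\square$

For the remaining theorems we use the PCP theorem in its standard clause–variable form.

**Proposition 2** ([Arora et al., 1998]). *There are constants $\ell$ and $s>0$ for which it is NP-hard to distinguish games with $\ell$ answers in which some assignment of answers loses on no question pair from those in which every assignment loses on at least a fraction $s$ of the pairs.*

**Proof of Theorem 2.** The loss of a strategy of dimension one is an average of losses of deterministic assignments. By (∗) with $k=1$, the two cases of Proposition 2 map to divergent and aligned networks respectively. Both stages of the map take polynomial time, and $n$, $c$ and $g_0$ do not depend on the game. $\square$

**Proof of Theorem 3.** By Lemma 1(i),

$$F(A,E)=\text{const}-2a^2\alpha\operatorname{Tr}(E\Pi)+O(g^2N),$$

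uniformly over readouts of dimension $d$. PCA maximizes $\operatorname{Tr}(E\Pi)$ and $\alpha>0$, which proves (a).

For (b), use the networks from Theorem 2 with $\eta=\pi/8$ and a fixed admissible $\nu$. A readout with excess cost at most $cg^2N$ is near-optimal. By the proof of (∗), the quantity $\operatorname{Tr}(EE_{\rm inh})/d$ is then at most $3/64$ in the first case of Proposition 2 and at least $61/64$ in the second. Since $E_{\rm inh}$ is a known coordinate projection, this quantity can be computed from a basis of the readout in polynomial time. An algorithm as in (b) would therefore decide an NP-hard problem. $\square$

### A.5 A large PCA eigengap

For $F_{\rm data}$ and exact minimizers, the angle conclusions of Theorems 1 and 2 persist with any prescribed ratio between the $d$-th and $(d+1)$-th eigenvalues of $\Pi$, provided that the noise may have two amplitudes.

Fix a rational $\gamma>1$, and take the networks above with $\eta/(2\gamma)$ in place of $\eta$. Multiply the coordinates of the inhibitory partners by $\gamma$. This multiplies their noise amplitude by $\gamma$, preserves Dale's Law, and increases $\|W\|$ by at most a factor $\gamma$. The new covariance is

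$$(2a)^{-1}\big(I+(\gamma^2-1)E_{\rm inh}\big)+O(\varepsilon^2).$$

Its eigenvalue ratio tends to $\gamma^2$, and its PCA readout tends to $E_{\rm inh}$, as $\varepsilon\to0$.

The cost $F_{\rm data}$ is invariant under invertible changes of state and output coordinates, so minimizers map to minimizers. A principal angle $\theta$ between a readout and $E_{\rm inh}$ becomes $\theta'$ with $\tan\theta'=\gamma\tan\theta$. Hence $\theta\le\theta'\le\gamma\theta$. For small $\varepsilon$, the mean angle to PCA is therefore still at most $\eta$ in the aligned case and at least $\pi/2-\eta$ in the divergent case. $\square$
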